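\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[title]{appendix}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Entropic Optimal Transport Eigenmaps for Many Nonlinearly Distorted Datasets: Uniform Spectral Convergence and a Holonomy Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic optimal transport (EOT) eigenmaps embed two unpaired datasets jointly, using the singular vectors of the transport plan between them. Their existing analysis covers linear distortions and stops short of spectral convergence. We develop a spectral theory for any fixed number of datasets sampled from nonlinearly distorted copies of a closed $d$-dimensional manifold. We embed the datasets using the pairwise marginals of one multi-marginal EOT plan, which for two datasets is the original method. We prove that every data point is embedded, up to an explicit error, at the value of a single Laplacian eigenmap of its latent location. The result covers arbitrarily large distortions that are gradients of strongly convex functions and average to the identity. After a change of latent coordinates, it also covers all small smooth perturbations of these distortions and of the sampling densities. It tolerates translations, orthogonal nuisance structures and high-dimensional noise, and it allows the regularization to decrease at any polynomial rate slower than the squared sample spacing $n^{-2/d}$. The key step is an entrywise stability estimate for Sinkhorn scaling that loses only an arbitrarily small power of the regularization. Finally, we determine the limit of the natural alternative, which combines separately computed pairwise plans. It retains only the functions that are invariant under the holonomy of the optimal maps. For almost every balanced triple of ellipsoids, it collapses the latent sphere to a curve in every embedding dimension.
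\end{abstract}

\section{Introduction}

Large studies collect their data in batches, such as donors, laboratories or instruments. The batches describe the same population, but each distorts it differently, and no sample is observed twice. The goal of data integration is to place all samples in one low-dimensional space, at positions that depend on their latent state and not on their batch.

For two datasets, Landa, Kluger and Ma~\cite{LKM} proposed \emph{EOT eigenmaps}, whose coordinates are the leading singular vectors of the entropic transport plan. They analyzed a shared latent manifold under two commuting positive-definite linear distortions, together with translations, orthogonal nuisance structures and noise. They proved that the plan concentrates entrywise when the regularization $\eps$ is fixed. The constant in their proof is exponential in $1/\eps$.

Their discussion raises several questions, three of which we answer here. How should more than two datasets be embedded, and what happens if one uses all pairwise plans? Which more general deformations can be undone? Do the plan and its spectrum converge with errors that are explicit in $\eps$?

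These questions are linked. Commuting linear distortions reduce the population problem to transporting one measure to itself. Nonlinear distortions admit no such reduction. With three datasets there is a further difficulty, because the optimal maps around a triangle need not compose to the identity.

\subsection{Our approach and contributions}

We couple all $K$ datasets by a single multi-marginal EOT plan and diagonalize the block matrix of its pairwise marginals (Section~\ref{sec:method}). Our structural hypothesis is that matching equal latent locations is optimal in a nondegenerate sense. Proposition~\ref{prop:regular} verifies it for a class of large, nonlinear, noncommuting distortions and shows that it persists under smooth perturbations.

First, Theorem~\ref{thm:plan} approximates every entry of the empirical plan multiplicatively by an explicit kernel. Sampling and noise perturb the Gaussian kernel, and we show that scaling amplifies this perturbation by at most an arbitrarily small power of $1/\eps$.

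Then our main result, Theorem~\ref{thm:spectral}, gives rates for the eigenvalues and for the embedding in the maximum norm. The limit is a weighted Laplacian whose metric is determined by the Jacobians of the distortions. For $K=2$ the theorem concerns the unmodified method of~\cite{LKM}, and the metric extends their geometric mean to nonlinear maps.

Lastly, Theorem~\ref{thm:holonomy} identifies the limit obtained from separately computed pairwise plans. If the holonomy of the optimal maps has infinite orbits almost everywhere, this approach either loses a dimension of the manifold or cannot align the datasets at the scale of the kernel. Corollary~\ref{cor:sphere} exhibits the collapse for arbitrarily small linear distortions of a sphere, on which the multi-marginal method succeeds.

\subsection{Related work}

\textbf{Spectral methods on manifolds.} For one dataset, spectral convergence of graph Laplacians is known with rates, including in the maximum norm~\cite{GGHS,CGL}. We borrow from~\cite{GGHS} the use of an $\infty$-transport map to lift a sample to the manifold. For the doubly stochastic kernel of one dataset, spectral convergence on tori is proved in~\cite{WR} and operator consistency on manifolds in~\cite{CL}. We know of no published spectral convergence theorem for empirical plans between nonlinearly related manifolds, even for $K=2$.

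\textbf{EOT with small regularization.} The local Gaussian form of a population plan appears in~\cite{Pal,LV}. For two marginals, its covariance is governed by the metric of Kim and McCann~\cite{KM}; see~\cite{Pass} for the multi-marginal analogue. Mulcahy and Pal~\cite{MP1,MP2} approximate population plans by diffusions, for equal marginals on manifolds and for different densities on Euclidean space. Xu~\cite{Xu} proves convergence of the self-transport Dirichlet form on smooth functions. Thus the form of our limit for $K=2$ is expected. The difficulty is to control the empirical scaling factors at every point. Available tools include sup-norm stability at fixed $\eps$~\cite{CaL} and averaged bounds that are polynomial in $1/\eps$~\cite{Str}. Our estimate adapts the blow-up method of elliptic regularity~\cite{AL,Sim}.

\textbf{Barycenters and multi-dataset alignment.} Our cost is that of Gangbo and \'Swi\k{e}ch~\cite{GS}, which defines the Wasserstein barycenter~\cite{AC}. It is known that gradient maps averaging to the identity are optimal for this cost, a fact used for registration in~\cite{ZP}. Proposition~\ref{prop:regular}(a) and (c) are versions of this fact and of the variance inequality of~\cite{CMRS}. Ding, Shen and Wu~\cite{DSW} analyze a diffusion across many batches. Under large distortions it links nearest points, which need not share a latent location. Li, Kluger and Landa~\cite{LKL} study a reweighted EOT plan for two datasets with different densities. Holonomy is a familiar obstruction in synchronization~\cite{GBM}. The restriction of an energy to invariant functions also arises in eigenvalue problems with large drift~\cite{BHN}.

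\section{The method and its spectral interpretation}\label{sec:method}

Let $\mathcal X_a=\{x^a_1,\dots,x^a_{n_a}\}\subset\R^p$ for $a=1,\dots,K$, where $K\ge2$, and set
\[
c(x_1,\dots,x_K)=\sum_{a<b}\|x_a-x_b\|^2 .
\]
The multi-marginal EOT plan is the unique probability tensor with uniform marginals of the form
\begin{equation}\label{eq:plan}
P_{\ii}=\exp\{-c(x^1_{i_1},\dots,x^K_{i_K})/\eps\}\prod_{a}\alpha^a_{i_a},\qquad \ii=(i_1,\dots,i_K).
\end{equation}
The positive factors $\alpha^a_i$ can be found by cyclic Sinkhorn scaling~\cite{BCCNP}. Let $P^{ab}\in\R^{n_a\times n_b}$ be the marginal of $P$ on datasets $a$ and $b$.

\medskip
\noindent\textbf{Algorithm 1 (multi-marginal EOT eigenmaps).}
\begin{enumerate}
\item Form the symmetric block matrix $W$ with blocks $W^{aa}=I/K$ and $W^{ab}=\sqrt{n_an_b}\,P^{ab}/K$.
\item Compute its eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal eigenvectors $v_k=(v_k^1,\dots,v_k^K)$.
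\item Embed $x^a_i$ as $\widetilde x^a_i=\sqrt{Kn_a}\,(v^a_2[i],\dots,v^a_{q+1}[i])\in\R^q$.
\end{enumerate}

For any vector $v$, writing $f_a=\sqrt{n_a}\,v^a$ and expanding the squares gives
\begin{equation}\label{eq:form}
v^TWv=\frac1K\sum_{\ii}P_{\ii}\Big(\sum_af_a[i_a]\Big)^2,\qquad
v^T(I-W)v=\frac1K\sum_{a<b}\sum_{i,j}P^{ab}_{ij}\big(f_a[i]-f_b[j]\big)^2 .
\end{equation}
Hence $0\preceq W\preceq I$, and the top eigenvalue $\sigma_1=1$ corresponds to constant $f$. The embedding minimizes the mean squared distance between coupled points, subject to having mean zero and identity covariance when the datasets are pooled with equal weights. It is therefore a multi-set canonical correlation analysis~\cite{Ket} of the plan. For $K=2$, the leading eigenvalues are $(1+s_k)/2$, where $s_k$ are the singular values used in~\cite{LKM}, and the embedding is theirs with $t=0$.

\section{Analysis under a latent manifold model with nonlinear distortions}

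\subsection{Model and assumptions}

Let $\M$ be a smooth, closed, connected Riemannian manifold of dimension $d$. Let $\omega$ be a smooth positive probability density on $\M$; we use the same letter for the measure. Dataset $a$ has latent points $z^a_i\in\M$ and a smooth distortion $F_a:\M\to\R^r$. For $\z\in\M^K$, write $\rho(\z)=\max_{a,b}\operatorname{dist}(z_a,z_b)$.

\begin{assump}\label{as:regular}
The family $(F_a)$ is \emph{regular}. That is, there are smooth functions $\psi_a$ on $\M$ and $c_0>0$ such that
\[
D(\z):=c\big(F_1(z_1),\dots,F_K(z_K)\big)-\sum_a\psi_a(z_a)
\]
vanishes on the diagonal $\{\rho=0\}$ and satisfies $D\ge c_0\rho^2$.
\end{assump}

Under this assumption, the diagonal is the unique optimal coupling of $K$ copies of $\omega$. The following proposition, proved in Appendix~\ref{app:regular}, describes its scope.

\begin{prop}\label{prop:regular}
\begin{enumerate}
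\item[(a)] Let $\M\subset\R^r$. Let $\varphi_a$ be smooth functions on $\R^r$ with positive-definite Hessians and $\frac1K\sum_a\nabla\varphi_a=\mathrm{id}$. Then the family $F_a=\nabla\varphi_a|_\M$ is regular.
\item[(b)] Let $(F_a)$ be regular. Let the maps $F'_a$ and probability densities $\omega'_a$ be sufficiently close to $F_a$ and $\omega$ in $C^\infty$. Then there are diffeomorphisms $S_a$ of $\M$, with $S_1=\mathrm{id}$ and $(S_a)_\#\omega'_1=\omega'_a$, such that $(F'_a\circ S_a)$ is regular.
\item[(c)] Let $F_a=\nabla\varphi_a+G_0$ on $\M$, where $\varphi_a$ are as in (a), $\nabla^2\varphi_a\succeq\mu I$ with $\mu>0$, and $G_0:\M\to\R^r$ is smooth. If $\omega$-preserving diffeomorphisms $S_a$ make $(F_a\circ S_a)$ regular, then
\[
\frac1{K^2}\sum_{a<b}\int\|S_a-S_b\|^2\,d\omega\le\frac4{\mu^2}\int\|G_0\|^2\,d\omega .
\]
\end{enumerate}
\end{prop}

We call the families in (a) \emph{balanced}: their batch effects sum to zero. They need not be small, linear or commuting. The model of~\cite{LKM} is included. To see this, replace $\M$ by $\bar A\M$, where $\bar A=(A_1+A_2)/2$, and take $\nabla^2\varphi_a=A_a\bar A^{-1}$.

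Part (b) allows arbitrary small changes of shape and density, with the latent points relabeled as $S_a^{-1}(z^a_i)$. Some relabeling is unavoidable, since unpaired data cannot detect a measure-preserving reparametrization of one dataset. Part (c) bounds the relabeling by the imbalance $G_0$, uniformly in $K$.

Sampling and noise enter through two deterministic quantities, $\ell$ and $\eta$.

\begin{assump}\label{as:data}
For each $a$ there is a measurable map $\tau_a:\M\to\{1,\dots,n_a\}$ such that $\omega(\tau_a^{-1}(i))=1/n_a$ for all $i$ and $\operatorname{dist}(z,z^a_{\tau_a(z)})\le\ell$ for all $z$. Moreover, for $a\ne b$ there are real numbers $o^{ab}_i$ such that
\[
\big|\langle x^a_i,x^b_j\rangle-\langle F_a(z^a_i),F_b(z^b_j)\rangle-o^{ab}_i-o^{ba}_j\big|\le\eta\qquad\text{for all }i,j.
\]
\end{assump}

Our main example is the following nonlinear version of the model in~\cite{LKM}:
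\begin{equation}\label{eq:model}
x^a_i=\nu_a+\mathcal U F_a(z^a_i)+\mathcal V_aw^a_i+\zeta^a_i .
\end{equation}
Here $z^a_i$ are i.i.d.\ samples from $\omega$, and $\nu_a$ are arbitrary translations. The matrix $[\mathcal U,\mathcal V_1,\dots,\mathcal V_K]$ has orthonormal columns, and the nuisance vectors $w^a_i$ are uniformly bounded. The centered noise vectors $\zeta^a_i$ have sub-Gaussian norm at most $E$. They are independent across datasets and independent of the other variables.

Let $n=\min_an_a$, $N=\max_an_a$ and $d\ge2$. With probability at least $1-Cn^{-2}$, Assumption~\ref{as:data} holds with
\begin{equation}\label{eq:elleta}
\ell\le C(\log n)^{3/4}n^{-1/d},\qquad \eta\le C\sqrt{\log N}\,\big(E+E^2\sqrt{p+\log N}\big).
\end{equation}
The first bound is the $\infty$-transport estimate of~\cite[Theorem 2]{GGHS}. For the second, expand $\langle x^a_i-\nu_a,x^b_j-\nu_b\rangle$ as in~\cite{LKM}. Each error term is the inner product of a noise vector with an independent vector, which has norm $O(1+E\sqrt{p+\log N})$ with high probability. A sub-Gaussian tail bound and a union bound give the claim.

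From now on, fix an arbitrary $\gamma\in(0,1)$ and define the error parameter
\begin{equation}\label{eq:theta}
\theta=\eps^{-\gamma/2}\Big(\sqrt\eps+\frac{\ell}{\sqrt\eps}+\frac\eta\eps\Big).
\end{equation}
The three terms account for bias, sampling and noise. Constants below depend only on $\gamma,K,\M,\omega,(F_a)$ and, where relevant, $q$. They do not depend on $\eps$, $p$ or the sample sizes.

\subsection{Concentration of the plan around a population form}

Under Assumption~\ref{as:regular}, $D(\exp_zv_1,\dots,\exp_zv_K)=H_z(v)+O(|v|^3)$. The quadratic form $H_z$ is invariant under a common shift of the $v_a$ and is positive definite modulo such shifts. Its mixed terms come from the cost, and shift invariance determines the others:
\[
H_z(v)=\sum_{a\ne b}\big\langle dF_a(z)\,v_a,\ dF_b(z)\,(v_a-v_b)\big\rangle .
\]
Define the population kernel
\[
\mathcal W_\eps(\z)=\eps^{-d(K-1)/2}\,\kappa(z_1)\,e^{-D(\z)/\eps},\qquad
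\kappa(z)^{-1}=\omega(z)^{K-1}\int_{\{v_1=0\}}e^{-H_z(v)}\,dv .
\]

\begin{thm}\label{thm:plan}
Under Assumptions~\ref{as:regular} and~\ref{as:data}, there are $\theta_0,C>0$ such that, whenever $\theta\le\theta_0$,
\[
\left|\log\frac{n_1\cdots n_K\,P_{\ii}}{\mathcal W_\eps(\z_{\ii})}\right|\le C\theta\Big(1+\frac{\rho(\z_{\ii})}{\sqrt\eps}\Big)
\qquad\text{for every }\ii,
\]
where $\z_{\ii}=(z^1_{i_1},\dots,z^K_{i_K})$.
\end{thm}

The proof is in Appendix~\ref{app:plan}. The kernel has Gaussian decay in $\rho/\sqrt\eps$, so the entries within a bounded number of kernel widths of the diagonal have relative error $O(\theta)$. The linearized scaling equations have eigenvalues of order $\eps$, so a direct inversion would lose a factor $1/\eps$. We avoid this loss because a perturbation of the kernel enters these equations in divergence form, while the plan depends only on a discrete gradient of their solution.

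\subsection{Convergence of the spectral embedding}

Let $V=(V_1,\dots,V_K)$ be the Gaussian vector in $(T_z\M)^K$, defined modulo common shifts, with density proportional to $e^{-H_z}$. Set
\begin{equation}\label{eq:metric}
C_{ab}(z)=\operatorname{Cov}(V_a-V_b),\qquad
\mathcal G=\frac1{K^2}\sum_{a<b}C_{ab},\qquad
\Delta u=-\frac1\omega\operatorname{div}(\omega\,\mathcal G\,\nabla u).
\end{equation}
Thus $\Delta$ is the Laplacian of the metric $\mathcal G^{-1}$, weighted by the measure $\omega$. Let $0=\lambda_1<\lambda_2\le\cdots$ be its eigenvalues, let $u_1,u_2,\dots$ be eigenfunctions orthonormal in $L^2(\omega)$, and put $\Phi=(u_2,\dots,u_{q+1})$.

\begin{thm}\label{thm:spectral}
Suppose that Assumptions~\ref{as:regular} and~\ref{as:data} hold and that $\lambda_{q+1}<\lambda_{q+2}$. There are $\theta_0,C>0$ such that, whenever $\theta\le\theta_0$,
\[
\max_{k\le q+1}\Big|\frac{1-\sigma_k}\eps-\lambda_k\Big|\le C\theta,
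\qquad
\max_{a}\max_{i}\big\|\widetilde x^a_i-O\,\Phi(z^a_i)\big\|\le C\theta ,
\]
for one orthogonal matrix $O\in\R^{q\times q}$ common to all datasets.
\end{thm}

The proof is in Appendix~\ref{app:spectral}. The eigenfunctions span a dense subspace of $C^\infty(\M)$, so $\Phi$ is a smooth embedding for large $q$. In that case $\|\widetilde x^a_i-\widetilde x^b_j\|$ is comparable to $\operatorname{dist}(z^a_i,z^b_j)$, up to an additive $O(\theta)$, for every pair of points.

For $K=2$ we have $\mathcal G=\frac18(dF_1^TdF_2)^{-1}$. For commuting linear maps, $dF_1^TdF_2$ is the metric induced by $(A_1A_2)^{1/2}$. The theorem therefore proves the spectral limit suggested in~\cite{LKM}. Substituting~\eqref{eq:elleta} into~\eqref{eq:theta} and taking $\gamma$ small gives the following.

\begin{cor}\label{cor:model}
Consider model~\eqref{eq:model} with $d\ge2$, a regular family $(F_a)$ and $\lambda_{q+1}<\lambda_{q+2}$. Fix $t>0$. Suppose that $\eps\to0$ and
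\[
\eps\ge n^{-2/d+t},\qquad \sqrt{\log N}\,\big(E+E^2\sqrt{p+\log N}\big)\le\eps^{1+t}.
\]
Then both errors in Theorem~\ref{thm:spectral} tend to zero in probability. If $\eps=n^{-1/d}$ and the noise term is at most $\eps^{3/2}$, they are $O_P(n^{-1/(2d)+t'})$ for every $t'>0$.
\end{cor}

Up to the arbitrarily small exponent $t$, the bandwidth condition asks only that the kernel be wider than the spacing between samples. A graph Laplacian on one clean dataset already requires this.

\subsection{Separately computed pairwise plans}

Fix a connected graph on $\{1,\dots,K\}$ with edge set $\mathcal E$. For each edge, compute the two-dataset plan $\bar P^{ab}$ from~\eqref{eq:plan}. In analogy with~\eqref{eq:form}, let $\bar\lambda_1\le\bar\lambda_2\le\cdots$ be the eigenvalues of the form
\begin{equation}\label{eq:pairform}
\frac1{K\eps}\sum_{\{a,b\}\in\mathcal E}\sum_{i,j}\bar P^{ab}_{ij}\big(f_a[i]-f_b[j]\big)^2
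\quad\text{relative to}\quad\sum_a\frac1{n_a}\sum_if_a[i]^2 .
\end{equation}
Its eigenvectors serve as coordinates. The complete graph uses all pairwise plans, as contemplated in~\cite{LKM}, while a star aligns every dataset to a reference.

Suppose that each edge has an $\omega$-preserving diffeomorphism $T_{ab}=T_{ba}^{-1}$ for which the pair $(F_a,F_b\circ T_{ab})$ is regular. Thus $T_{ab}$ is the optimal map in latent coordinates. By Proposition~\ref{prop:regular}(b), such maps exist whenever all $F_a$ are close to one embedding. Let $g_{ab}=dF_a^T\,d(F_b\circ T_{ab})$, which is symmetric and positive definite by regularity. In particular, $T_{ab}\neq\mathrm{id}$ unless $dF_a^TdF_b$ is symmetric. This is the nonlinear form of the commutation condition.

The \emph{holonomy group} consists of the compositions of the maps $T_{ab}$ along closed walks based at vertex $1$. The space
\[
\mathcal H=\{f\in H^1(\M)^K:\ f_a=f_b\circ T_{ab}\text{ on every edge}\}
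\]
is identified, through $f\mapsto f_1$, with the holonomy-invariant functions in $H^1(\M)$. Let $\lambda^{\mathcal H}_k$ be the min-max values on $\mathcal H$ of
\begin{equation}\label{eq:holform}
\frac1{2K}\sum_{\{a,b\}\in\mathcal E}\int g_{ab}^{-1}(df_a,df_a)\,d\omega
\quad\text{relative to}\quad\sum_a\int f_a^2\,d\omega,
\end{equation}
with $\lambda_k^{\mathcal H}=\infty$ for $k>\dim\mathcal H$.

\begin{thm}\label{thm:holonomy}
Consider a sequence of datasets in this setting that satisfy Assumption~\ref{as:data} with $\theta\to0$.
\begin{enumerate}
\item[(a)] For every $k$, $\bar\lambda_k\to\lambda^{\mathcal H}_k$. If $\lambda^{\mathcal H}_k<\infty$, the first $k$ orthonormal eigenvectors, viewed as functions $(f_a\circ\tau_a)_a$, are precompact in $L^2(\omega)^K$. Their limit points are orthonormal eigenfunctions of~\eqref{eq:holform} in $\mathcal H$.
\item[(b)] Suppose that almost every holonomy orbit is infinite. Then either $\bar\lambda_2\to\infty$, or all $\lambda_k^{\mathcal H}$ are finite and every limiting embedding, in every dimension $q$, has a differential of rank at most $d-1$ almost everywhere.
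\end{enumerate}
\end{thm}

In the first alternative of (b), no centered unit-variance coordinate agrees across the plans to within $O(\sqrt\eps)$ in root mean square. A tree has trivial holonomy and avoids both alternatives. However, it aligns the datasets along the maps $T_{ab}$, which can be incorrect even for balanced distortions.

\begin{cor}\label{cor:sphere}
Let $\M=S^2\subset\R^3$ with the uniform measure. Let $F_a(z)=A_az$ for $a=1,2,3$, where the $A_a$ are symmetric positive definite and $A_1+A_2+A_3=3I$. Suppose that Assumption~\ref{as:data} holds with $\theta\to0$. For almost every such triple, and for every $q$, each limit of the embedding from all three pairwise plans depends, on each dataset, only on the latitude about an axis. For every such triple, Theorem~\ref{thm:spectral} applies to Algorithm~1.
\end{cor}

Both results are proved in Appendix~\ref{app:holonomy}.

\section{Discussion}

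For two datasets, EOT eigenmaps undo a much larger class of distortions than linear ones. For three or more, the plans must also be compatible with one another, and taking them from one joint coupling ensures this.

Several limitations remain. We assume a closed manifold and fixed $K$, and our compactness arguments do not give explicit constants. We do not claim that the rate in Corollary~\ref{cor:model} is optimal. Our results are also statistical rather than computational: a direct Sinkhorn sweep costs order $n_1\cdots n_K$ operations, and we report no experiments. Two facts may lead to faster algorithms. Theorem~\ref{thm:plan} shows that the plan is effectively sparse for small $\eps$. In addition, the kernel factorizes over the datasets through one auxiliary variable,
\[
e^{-c(x_1,\dots,x_K)/\eps}\ \propto\ \int_{\R^p}\prod_ae^{-K\|x_a-y\|^2/\eps}\,dy .
\]

\begin{appendices}

\section{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

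\emph{Part (a).} Adjust additive constants so that $\sum_a\varphi_a=K\|\cdot\|^2/2$. Put $x_a=\nabla\varphi_a(z_a)$ and $\bar x=\frac1K\sum_ax_a$. Then
\begin{equation}\label{eq:bregman}
\sum_a\big[\varphi_a(\bar x)-\varphi_a(z_a)-\langle x_a,\bar x-z_a\rangle\big]
=\sum_a\big[\langle x_a,z_a\rangle-\varphi_a(z_a)\big]-\frac K2\|\bar x\|^2 .
\end{equation}
Since $c=K\sum_a\|x_a\|^2-K^2\|\bar x\|^2$, we may take $D$ to be $2K$ times the left side. On the diagonal $\bar x=z_a$, so $D=0$. Strong convexity on a compact convex set gives $D\ge c'\sum_a\|\bar x-z_a\|^2\ge c_0\rho^2$.

\emph{Part (b).} Define $D'$ as $D$, with $F'_a$ in place of $F_a$ and the same $\psi_a$. For small $C^{2,1/2}$ vector fields $v=(v_2,\dots,v_K)$, put $S_1=\mathrm{id}$, $S_a=\exp v_a$ and $S=(S_1,\dots,S_K):\M\to\M^K$. Consider the one-forms $\vartheta_a=\partial_aD'(S)\circ dS_a$. In coordinates,
\[
d\vartheta_a=\sum_jd(\partial_{a,j}D'\circ S)\wedge dS_a^j ,
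\]
which involves only first derivatives of $v$. Let $\operatorname{har}$ denote the harmonic part of a one-form. We seek a zero of
\[
v\longmapsto\big(S_a^*\omega'_a-\omega'_1,\ d\vartheta_a,\ \operatorname{har}\vartheta_a\big)_{a\ge2}.
\]
This is a $C^1$ map into the product of the $C^{1,1/2}$ densities of integral zero, the exact $C^{1,1/2}$ two-forms, and the harmonic one-forms. The map and its derivative depend continuously on the data. For unperturbed data it vanishes at $v=0$, with derivative
\[
v\longmapsto\big(\operatorname{div}(\omega v_a),\ d(\mathsf Hv)_a,\ \operatorname{har}(\mathsf Hv)_a\big)_{a\ge2}.
\]
Here $\mathsf H\succ0$ is the Hessian of $D$ in $(z_2,\dots,z_K)$ on the diagonal.

This derivative is bijective. By Hodge theory, prescribing the last two components means that $\mathsf Hv=\vartheta+d\chi$, where $\vartheta\in C^{2,1/2}$ is given and $\chi=(\chi_a)_{a\ge2}$ is free. The first component then prescribes $\operatorname{div}(\omega\mathsf H^{-1}(\vartheta+d\chi))$. This strongly elliptic system has a unique $C^{3,1/2}$ solution modulo constants, by Lax--Milgram and Schauder theory.

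The implicit function theorem now gives a small zero $v$ for nearby data. The first two components form a first-order system whose linearization has injective symbol. Indeed, at the unperturbed data, $\xi\cdot v_a=0$ and $\xi\wedge(\mathsf Hv)_a=0$ with $\xi\ne0$ force $\langle\mathsf Hv,v\rangle=0$, and injectivity is an open condition. Hence $v$ is smooth by elliptic regularity.

The forms $\vartheta_2,\dots,\vartheta_K$ are now exact. Since $\sum_a\vartheta_a=d(D'\circ S)$, so is $\vartheta_1$. Write $\vartheta_a=d\chi_a$. The function
\[
D''(\z)=D'(S_1z_1,\dots,S_Kz_K)-\sum_a\chi_a(z_a)
\]
has zero differential on the diagonal, and vanishes there after adjusting a constant. It is $C^2$-close to $D$. Taylor's formula near the diagonal and compactness away from it give $D''\ge c'\rho^2$.

\emph{Part (c).} Let $z\sim\omega$ and $z_a=S_a(z)$. Keep the notation of (a), and set $\bar G=\frac1K\sum_aG_0(z_a)$ and $s^2=\frac1K\sum_a\E\|\bar x-z_a\|^2$. By regularity, this coupling costs no more than the diagonal one, so
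\[
\E\|\bar x+\bar G\|^2\ge\E\|z+G_0(z)\|^2 .
\]
Taking expectations of~\eqref{eq:bregman} under both couplings gives $\E\|z\|^2-\E\|\bar x\|^2\ge\mu s^2$. Jensen's inequality gives $\E\|\bar G\|^2\le\E\|G_0(z)\|^2$. Therefore
\[
\mu s^2\le\frac2K\sum_a\E\langle\bar x-z_a,G_0(z_a)\rangle\le2s\|G_0\|_{L^2(\omega)}.
\]
Finally, $K^{-2}\sum_{a<b}\E\|z_a-z_b\|^2\le s^2$, since the mean minimizes the average squared distance. \qed

\section{Supporting lemmas for Theorems~\ref{thm:plan} and~\ref{thm:spectral}}

From now on $h=\sqrt\eps$, and $c,C$ denote positive constants. Let $R=\mathcal W_\eps\,\omega^{\otimes K}$. Let $R^a_z$ be the measure obtained by fixing $z_a=z$, so that $R=\int R^a_z\,\omega(dz)$.

\subsection{Laplace expansion}

\begin{lem}\label{lem:laplace}
Uniformly in $a$ and $z$, the measure $R^a_z$ has mass $1+O(h^2)$ and density at most $Ch^{-d(K-1)}e^{-c\rho^2/h^2}$. In the coordinates $z_b=\exp_z(hv_b)$, its density converges locally uniformly to that of $(V_b-V_a)_{b\neq a}$. For $b\ne a$ and smooth $\chi$,
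\[
\int\big(\chi(z_b)-\chi(z)\big)\,dR^a_z=h^2L_{ab}\chi(z)+O\big(h^3\|\chi\|_{C^3}\big),
\]
where $L_{ab}=\frac12\langle C_{ab},\nabla^2\rangle+m_{ab}\cdot\nabla$ for a smooth vector field $m_{ab}$.
\end{lem}

\begin{proof}
The Gaussian bound follows from $D\ge c_0\rho^2$. It makes the contribution outside a fixed neighborhood of the diagonal exponentially small. Inside that neighborhood, with $v_a=0$,
\[
D/h^2=H_z(v)+hT_z(v)+O(h^2|v|^4),
\]
where $T_z$ is a cubic form. Both $D/h^2$ and $H_z(v)$ are at least $c|v|^2$. Expanding the exponential and the smooth prefactors, the density in $v$ equals
\[
\kappa(z)\omega(z)^{K-1}e^{-H_z(v)}\big(1+h\,p_{a,z}(v)\big)+O\big(h^2e^{-c|v|^2}\big),
\]
where $p_{a,z}$ is an odd polynomial with smooth coefficients. The leading term has integral one for every $a$, because the shift from $\{v_1=0\}$ to $\{v_a=0\}$ preserves volume. The odd term has integral zero. The last assertion follows by expanding $\chi$ to second order, with $m_{ab}=\E[v_b\,p_{a,z}(v)]$.
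\end{proof}

\subsection{Difference operators and their limits}

We treat the scaling equations and the eigenvector equations together. Let $B$ be either of the orthogonal projections $B_0=\one\one^T/K$ and $B_1=I-B_0$ of $\R^K$. For bounded measurable $f:\M\to\R^K$ and $e:\M^K\to\R^K$, define
\[
\Gamma f(\z)=B\big(f_a(z_a)\big)_{a},\qquad (\Gamma^*e)_a(z)=\int(Be)_a\,dR^a_z .
\]
These operators are adjoint between $L^2(\omega)^K$ and $L^2(R)^K$. No column of $B$ vanishes. Varying one coordinate at a time therefore shows that
\begin{equation}\label{eq:nondeg}
\text{if }B\big(t_a(v_a)\big)_a=0\text{ for all }(v_1,\dots,v_K),\text{ then every function }t_a\text{ is constant.}
\end{equation}

For smooth $\chi:\M\to\ker B$, Lemma~\ref{lem:laplace} gives
\begin{equation}\label{eq:consistency}
\Gamma^*\Gamma\chi=h^2\mathcal L\chi+O\big(h^3\|\chi\|_{C^3}\big),\qquad(\mathcal L\chi)_a=\sum_{b\ne a}B_{ab}L_{ab}\chi_b .
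\end{equation}
If $\chi'$ is another such function, then
\begin{equation}\label{eq:limitform}
\int\langle\chi',\mathcal L\chi\rangle\,d\omega=\lim_{h\to0}\frac1{h^2}\int\langle\Gamma\chi',\Gamma\chi\rangle\,dR
=\int\E\big\langle B(d\chi'_aV_a)_a,\ B(d\chi_aV_a)_a\big\rangle\,d\omega .
\end{equation}
The last integrand is invariant under common shifts of $V$, and $V$ has full support modulo shifts. By~\eqref{eq:nondeg}, the integrand is positive definite in $d\chi$. Thus $(I-B)\mathcal L$ is a strongly elliptic self-adjoint system on $\ker B$-valued functions, and its kernel consists of the constants. For $B=B_1$, equations~\eqref{eq:limitform} and~\eqref{eq:metric} give
\begin{equation}\label{eq:LDelta}
(I-B_1)\mathcal L(u\one)=(\Delta u)\one .
\end{equation}

\subsection{A H\"older estimate that is uniform in the bandwidth}

Put $\beta=1-\gamma/2$ and define
\[
[f]=\sup_{\z}\frac{|\Gamma f(\z)|}{(h+\rho(\z))^\beta},\qquad \|e\|_*=\sup_{\z}|e(\z)|\,\exp\{-\rho(\z)/h\}.
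\]
Evaluating $\Gamma f$ on the diagonal, and then moving one coordinate, yields
\begin{equation}\label{eq:holder}
|Bf(z)|\le h^\beta[f],\qquad |f(z)-f(z')|\le C\big(h+\operatorname{dist}(z,z')\big)^\beta[f].
\end{equation}

\begin{lem}\label{lem:holder}
There are $h_0,C>0$ such that the following holds for $h\le h_0$. If bounded measurable functions satisfy $\Gamma^*\Gamma f=\Gamma^*e+h^2g$ everywhere, then
\[
[f]\le C\big(h^{-1}\|e\|_*+\|g\|_\infty\big).
\]
Given bounded $e$ and $g$ with $\int g\,d\omega\perp\ker B$, a bounded solution exists. It is unique modulo constants in $\ker B$.
\end{lem}

\begin{proof}
The self-adjoint operator $\Gamma^*\Gamma$ is multiplication by a positive continuous diagonal matrix plus an integral operator with a bounded kernel. Its kernel consists of the constants in $\ker B$. The Fredholm alternative gives an $L^2$ solution, and the equation itself provides a bounded version that solves it everywhere.

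Suppose that the estimate fails. Then there is a sequence with $h\to0$, $[f]=1$ and $h^{-1}\|e\|_*+\|g\|_\infty\to0$. Choose $\z^*$ such that
\begin{equation}\label{eq:witness}
|\Gamma f(\z^*)|\ge\tfrac12s^\beta,\qquad s=h+\rho(\z^*).
\end{equation}
Subtracting a constant in $\ker B$, we may assume that $|f(z_1^*)|\le h^\beta$. Pass to a subsequence along which $z_1^*$ and an orthonormal frame at $z_1^*$ converge, and one of the following cases holds.

\emph{Case 1: $s$ stays bounded away from zero.} By~\eqref{eq:holder} and the Arzel\`a--Ascoli argument, a subsequence of $f$ converges uniformly to a continuous $f_\infty:\M\to\ker B$. By~\eqref{eq:witness}, $f_\infty$ is not constant.

Test the equation against a smooth $\chi:\M\to\ker B$ and divide by $h^2$. Since $|\Gamma\chi|\le C\rho$, the right side is $O(h^{-1}\|e\|_*+\|g\|_\infty)$. By~\eqref{eq:consistency}, $\int\langle f_\infty,\mathcal L\chi\rangle\,d\omega=0$. Ellipticity implies that $(I-B)\mathcal L\chi$ ranges over all smooth $\ker B$-valued functions of mean zero. So $f_\infty$ is constant, a contradiction.

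\emph{Case 2: $s\to0$ and $h/s\to0$.} Put $\tilde f(y)=s^{-\beta}f(\exp_{z_1^*}sy)$. By~\eqref{eq:holder}, a subsequence converges locally uniformly to a continuous $f_\infty:\R^d\to\ker B$ with $|f_\infty(y)|\le C(1+|y|)^\beta$. Again $f_\infty$ is not constant.

Test against $\chi(\exp_{z_1^*}sy)=\tilde\chi(y)$, where $\tilde\chi\in C_c^\infty(\R^d;\ker B)$. Let $\mathcal L^0$ be the principal part of $\mathcal L$, frozen at $\lim z_1^*$. For bounded $y$, equation~\eqref{eq:consistency} gives
\[
\Gamma^*\Gamma\chi=(h/s)^2\big(\mathcal L^0\tilde\chi+o(1)\big).
\]
When $\operatorname{dist}(z,z_1^*)$ exceeds a large fixed multiple of $s$, we instead have
\[
|\Gamma^*\Gamma\chi(z)|\le C\exp\{-c\operatorname{dist}(z,z_1^*)^2/h^2\},
\]
whose contribution is negligible. Also $|\Gamma\chi|\le C\rho/s$, and $\Gamma\chi$ vanishes unless some $z_a$ lies in a set of volume $O(s^d)$. After multiplication by $s^{2-d-\beta}h^{-2}$, the right side of the tested equation is therefore at most
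\[
C\big(s^{1-\beta}h^{-1}\|e\|_*+s^{2-\beta}\|g\|_\infty\big)\longrightarrow0 .
\]
Hence $\int\langle f_\infty,\mathcal L^0\tilde\chi\rangle\,dy=0$. By ellipticity, the Fourier transform of the tempered distribution $f_\infty$ is supported at the origin. Thus $f_\infty$ is a polynomial. Since $\beta<1$, it is constant, a contradiction.

\emph{Case 3: $s/h$ stays bounded.} Put $\tilde f(y)=h^{-\beta}f(\exp_{z_1^*}hy)$, extended by zero outside the normal chart. Then $|\tilde f(y)|\le C(1+|y|)^\beta$. Let $\mathsf g_{ab}$ be the law of $V_b-V_a$ at $\lim z_1^*$, with $\mathsf g_{aa}=\delta_0$. The equation and Lemma~\ref{lem:laplace} give, locally uniformly,
\[
B_{aa}\tilde f_a=-\sum_{b\ne a}B_{ab}\,\mathsf g_{ab}*\tilde f_b+o(1).
\]
The convolutions are locally equicontinuous and $B_{aa}>0$. So a subsequence of $\tilde f$ converges locally uniformly to a solution of
\[
\sum_bB_{ab}\,\mathsf g_{ab}*f_{\infty,b}=0,\qquad a=1,\dots,K.
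\]
The symbol of this system is smooth, and its Hermitian form at frequency $\xi$ is
\[
w\longmapsto\E\big|B(w_be^{i\xi\cdot V_b})_b\big|^2 .
\]
By~\eqref{eq:nondeg}, this form is positive definite for $\xi\ne0$. As in Case 2, $f_\infty$ is constant. The system then gives $Bf_\infty=0$, which contradicts~\eqref{eq:witness}.
\end{proof}

\section{Proof of Theorem~\ref{thm:plan}}\label{app:plan}

Set $\delta=h+\ell/h+\eta/h^2$ and $\theta_1=h^{\beta-1}\delta$. Then
\[
\theta=h^{\beta-1}\theta_1,\qquad\theta_1^2=\theta\delta,\qquad h\le\delta\le\theta_1\le\theta .
\]
Small $\theta$ forces $h$ to be small and $\ell\le h$.

\emph{Lifting.} Let $\widehat P$ be the measure with density $n_1\cdots n_KP_{\tau(\z)}$ relative to $\omega^{\otimes K}$, where $\tau(\z)=(\tau_a(z_a))_a$. Write $\Sigma f(\z)=\sum_af_a(z_a)$. By Assumption~\ref{as:data}, the observed cost of $\ii$ equals $D(\z_\ii)+O(\eta)$ plus terms that each depend on one index. Hence
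\[
\widehat P=e^{\widehat G}R,\qquad\widehat G=\Xi+\Sigma\hat f,\qquad \Xi(\z)=h^{-2}\big(D(\z)-D(\z_{\tau(\z)})+O(\eta)\big),
\]
for some bounded $\hat f$. Since $|dD|\le C\rho$, we have $|\Xi|\le C\delta(1+\rho/h)$. The marginal constraints read
\begin{equation}\label{eq:marginal}
\int e^{\Xi+\Sigma f}\,dR^a_z=1\qquad\text{for all }a,z,
\end{equation}
with $f=\hat f$.

\emph{Uniqueness.} If a bounded $f$ also solves~\eqref{eq:marginal} and $G=\Xi+\Sigma f$, then
\[
\int(G-\widehat G)(e^G-e^{\widehat G})\,dR=0 .
\]
So the differences $f_a-\hat f_a$ are almost everywhere equal to constants with sum zero. By~\eqref{eq:marginal} they equal these constants everywhere, and $G=\widehat G$. It therefore suffices to construct a small solution.

\emph{Construction.} Take $B=B_0$, so that $\Gamma f=K^{-1}(\Sigma f)\one$. Put $g_a(z)=h^{-2}(1-\int dR^a_z)$. By Lemma~\ref{lem:laplace}, $\|g\|_\infty\le C$. The integral $\int g_a\,d\omega$ does not depend on $a$, so $\int g\,d\omega\perp\ker B_0$. Equation~\eqref{eq:marginal} is equivalent to
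\[
K\,\Gamma^*\Gamma f=h^2g-\Gamma^*\big[(\Xi+e^G-1-G)\one\big],\qquad G=\Xi+\Sigma f .
\]
For given $f$ on the right side, let $\Psi(f)$ be the solution provided by Lemma~\ref{lem:holder}. We work in the Banach space of bounded measurable functions modulo constants in $\ker B_0$, with norm $[\cdot]$.

On the ball $[f]\le C_1\delta/h$, where $C_1\ge1$, we have $|G|\le CC_1\theta_1(1+\rho/h)$. For small $\theta$ it follows that $\|e^G-1-G\|_*\le CC_1^2\theta_1^2$. Lemma~\ref{lem:holder} then gives, for $f,f'$ in this ball,
\[
[\Psi(f)]\le C(1+C_1^2\theta)\,\frac\delta h,\qquad
[\Psi(f)-\Psi(f')]\le\frac{CC_1\theta_1h^\beta}{h}\,[f-f']=CC_1\theta\,[f-f'] .
\]
Choose $C_1$ large and then $\theta_0$ small. The map $\Psi$ is a contraction of the ball, and its fixed point gives
\begin{equation}\label{eq:Gbound}
|\widehat G|\le C\theta_1(1+\rho/h).
\end{equation}
Given $\ii$, choose any $\z$ with $\tau(\z)=\ii$. Moving from $\z$ to $\z_\ii$ changes $\rho$ by at most $2\ell$, and changes $\log\mathcal W_\eps$ by at most $C\delta(1+\rho/h)$. This proves the theorem. \qed

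\section{Proof of Theorem~\ref{thm:spectral}}\label{app:spectral}

Take $B=B_1$ and define the nonnegative self-adjoint operator
\[
Af=h^{-2}\,\Gamma^*\big(e^{\widehat G}\,\Gamma f\big)\quad\text{on }L^2(\omega)^K,\qquad
\langle Af,f\rangle=\frac1{Kh^2}\sum_{a<b}\int\big(f_a(z_a)-f_b(z_b)\big)^2\,d\widehat P .
\]
The functions $f_a=\sqrt{n_a}\,v^a[\tau_a(\cdot)]$ form an invariant subspace, on which $A$ acts as $(I-W)/\eps$ by~\eqref{eq:form}. On its orthogonal complement, $A$ equals $(1-1/K)/\eps$. Fix $\Lambda\in(\lambda_{q+1},\lambda_{q+2})$. For small $\theta$, the eigenpairs of $A$ below $\Lambda$ are thus exactly those of $(I-W)/\eps$.

\emph{Step 1: regularity.} Suppose that $0\le\lambda\le\Lambda$ and that bounded functions satisfy $(A-\lambda)f=h^{-2}\Gamma^*e+g$. Then
\[
\Gamma^*\Gamma f=\Gamma^*\big(e+(1-e^{\widehat G})\Gamma f\big)+h^2(g+\lambda f).
\]
By~\eqref{eq:Gbound}, $h^{-1}\|(1-e^{\widehat G})\Gamma f\|_*\le C\theta[f]$. Averaging~\eqref{eq:holder} over balls of radius $t\ge h$ gives
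\[
\|f\|_\infty\le Ct^\beta[f]+Ct^{-d/2}\|f\|_2 .
\]
Apply Lemma~\ref{lem:holder}, choose $t$ and then $\theta_0$ small, and absorb the terms containing $[f]$. We obtain
\begin{equation}\label{eq:apriori}
[f]+\|f\|_\infty\le C\big(h^{-1}\|e\|_*+\|g\|_\infty+\|f\|_2\big).
\end{equation}

\emph{Step 2: approximate eigenfunctions.} Let $\Delta u=\lambda u$ with $\|u\|_2=1$. In this step $\lambda$ is any eigenvalue, and constants may depend on it. By~\eqref{eq:consistency} and~\eqref{eq:LDelta},
\[
h^{-2}\Gamma^*\Gamma(u\one)=\lambda u\one+w+O(h),
\]
where $w$ is smooth and $Bw=w$. The function $e'(\z)=h^2w(z_1)$ satisfies $h^{-2}\Gamma^*e'=w+O(h)$. Put $e=e'+(e^{\widehat G}-1)\Gamma(u\one)$. Using $|\Gamma(u\one)|\le C\rho$ and~\eqref{eq:Gbound}, we get
\begin{equation}\label{eq:quasi}
(A-\lambda)(u\one)=h^{-2}\Gamma^*e+g,\qquad h^{-1}\|e\|_*+\|g\|_\infty\le C\theta .
\end{equation}
For any $f$, the Cauchy--Schwarz inequality gives
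\[
h^{-2}\Big|\int\langle e,\Gamma f\rangle\,dR\Big|\le h^{-1}\Big(\int|e|^2\exp(-\widehat G)\,dR\Big)^{1/2}\langle Af,f\rangle^{1/2}\le C\theta\,\langle Af,f\rangle^{1/2}.
\]
Consequently,
\begin{equation}\label{eq:resid}
\big\|(A+1)^{-1/2}(A-\lambda)(u\one)\big\|_2\le C\theta .
\end{equation}
By the spectral theorem, for $0<t\le1$ the component of $u\one$ with spectrum outside $[\lambda-t,\lambda+t]$ has norm at most $C\theta/t$. Take $t$ to be a large multiple of $\theta$. The spectral projection onto this interval is then injective on $\{u\one:\Delta u=\lambda u\}$. So if $\lambda<\Lambda$ has multiplicity $m$, then $A$ has at least $m$ eigenvalues within $C\theta$ of $\lambda$.

\emph{Step 3: there are no other eigenvalues.} Suppose that, along a sequence with $\theta\to0$, the operator $A$ has $q+2$ orthonormal eigenfunctions with eigenvalues at most $\Lambda$. By~\eqref{eq:apriori} and~\eqref{eq:holder}, along a subsequence they converge uniformly to orthonormal functions of the form $\phi\one$, and their eigenvalues converge.

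Let $\hat\lambda\le\Lambda$ be the limiting eigenvalue attached to $\phi$. By~\eqref{eq:resid}, $(\hat\lambda-\lambda_j)\langle\phi,u_j\rangle=0$ for every $j$. So all $q+2$ functions $\phi$ lie in the span of $u_1,\dots,u_{q+1}$, which is impossible. Together with Step 2, this proves the eigenvalue estimate.

\emph{Step 4: eigenvectors.} Let $\lambda<\Lambda$ and $u$ be as in Step 2. Let $\Pi$ project onto the eigenfunctions of $A$ whose eigenvalues are within $C\theta$ of $\lambda$. By Step 3, the rest of the spectrum stays a fixed distance from $\lambda$. So~\eqref{eq:resid} gives $\|u\one-\Pi(u\one)\|_2\le C\theta$.

The normalized eigenfunctions in the range of $\Pi$ are uniformly bounded by~\eqref{eq:apriori}. Hence $\|(A-\lambda)\Pi(u\one)\|_\infty\le C\theta$. Applying~\eqref{eq:apriori} to $u\one-\Pi(u\one)$ and using~\eqref{eq:quasi}, we find
\[
\|u\one-\Pi(u\one)\|_\infty\le C\theta .
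\]
The functions $\Pi(u_k\one)/\sqrt K$ with $\lambda_k=\lambda$ form a basis of the range of $\Pi$, with Gram matrix $I+O(\theta)$. Their coefficient matrix in the orthonormal eigenbasis of $A$ is therefore within $O(\theta)$ of an orthogonal matrix. Assembling these blocks gives an orthogonal $O$ such that
\[
\|\widetilde x^a_{\tau_a(z)}-O\Phi(z)\|\le C\theta\qquad\text{for all }a,z.
\]
Since $\Phi$ is Lipschitz and $\ell\le\theta$, the theorem follows. \qed

\section{Proofs of Theorem~\ref{thm:holonomy} and Corollary~\ref{cor:sphere}}\label{app:holonomy}

\emph{Proof of Theorem~\ref{thm:holonomy}(a).} Lift each pairwise plan using $\tau_a$ and $\tau_b$. This extends~\eqref{eq:pairform} to a form on $L^2(\omega)^K$. As in Appendix~\ref{app:spectral}, the extension adds only eigenvalues of size at least $1/(K\eps)$.

Fix an edge. Appendices~\ref{app:plan} and~\ref{app:spectral} apply to the regular pair $(F_a,F_b\circ T_{ab})$, with latent points $z^a_i$ and $T_{ab}^{-1}z^b_j$, and assignments $\tau_a$ and $\tau_b\circ T_{ab}$. This changes $\ell$ only by a constant factor. Let $\widehat P$ be the resulting lifted plan, and put
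\[
Q(\phi,\phi')=h^{-2}\int\big(\phi(z)-\phi'(z')\big)^2\,d\widehat P,\qquad Q_0(u)=\frac12\int g_{ab}^{-1}(du,du)\,d\omega .
\]
The edge contributes $Q(f_a,f_b\circ T_{ab})/K$ to the lifted form. We need two facts.

First, $Q(u,u)\to Q_0(u)$ for every $u\in H^1(\M)$. For smooth $u$ this follows from~\eqref{eq:limitform} and~\eqref{eq:Gbound}. The density of $\widehat P$ is at most $Ch^{-d}e^{-c\rho^2/h^2}$. By the Gaussian lower bound for the heat kernel $p_t$ of $\M$, it is at most $Cp_t$ with $t=C'h^2$. The spectral theorem gives
\[
\iint\big(u(z)-u(z')\big)^2p_t(z,z')\,dz\,dz'\le2t\int|\nabla u|^2\,dz .
\]
So $Q(u,u)\le C\|u\|_{H^1}^2$, and the convergence extends to $H^1$ by density.

Second, suppose that a sequence $(\phi,\phi')$ has bounded $L^2$ norm and bounded $Q$. Then a subsequence converges in $L^2$ to some $(u,u)$, where $u\in H^1$ and $Q_0(u)\le\liminf Q(\phi,\phi')$. Indeed, $Q/2$ is the form of the two-dataset operator $A$. The component of $(\phi,\phi')$ with spectrum above $\Lambda$ has squared norm $O(1/\Lambda)$. By Appendix~\ref{app:spectral}, the finitely many eigenvalues and eigenspaces below any fixed $\Lambda$ outside the spectrum of $\Delta$ converge to those of $\Delta$. Letting $\Lambda\to\infty$ gives compactness, and Fatou's lemma applied to the spectral expansion gives the inequality.

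By the first fact and polarization, the lifted form converges to~\eqref{eq:holform} on each finite-dimensional subspace of $\mathcal H$. The min-max principle gives $\limsup\bar\lambda_k\le\lambda_k^{\mathcal H}$.

Conversely, suppose that $\bar\lambda_k$ has a finite limit along a subsequence. Apply the second fact on every edge. Along a further subsequence, the first $k$ eigenvectors converge to orthonormal elements of $\mathcal H$, on whose span the Rayleigh quotient~\eqref{eq:holform} is at most $\lim\bar\lambda_k$. Hence $\lambda_k^{\mathcal H}\le\liminf\bar\lambda_k$. The $j$th limit has energy at most $\lambda^{\mathcal H}_j$ and is orthogonal to the preceding limits. By induction, it is a $j$th eigenfunction.

\emph{Proof of Theorem~\ref{thm:holonomy}(b).} If $\mathcal H$ contains only constants, then $\bar\lambda_2\to\infty$. Otherwise there is a nonconstant invariant $H^1$ function. Its essential range is an interval, since $\M$ is connected. Composing it with Lipschitz functions shows that $\dim\mathcal H=\infty$, so all $\lambda_k^{\mathcal H}$ are finite.

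Let $\Psi\in H^1(\M;\R^q)$ be a limiting embedding of the first dataset. The embeddings of the other datasets are compositions of $\Psi$ with diffeomorphisms. Enumerate the holonomy group as $\Theta_1,\Theta_2,\dots$. Outside an invariant null set, $\Psi$ is constant on orbits.

Suppose that $d\Psi$ has rank $d$ on a set of positive measure. A Sobolev map agrees, together with its differential, with a $C^1$ map outside a set of arbitrarily small measure. So $\Psi$ is injective on some set $U$ of positive measure, and each orbit meets $U$ at most once. Let
\[
U_j=\{z\in U:\ \Theta_jz\ne\Theta_iz\text{ for all }i<j\}.
\]
The sets $\Theta_jU_j$ are disjoint. Since each $\Theta_j$ preserves $\omega$,
\[
1\ge\sum_j\omega(U_j)=\int_U\#\operatorname{orbit}(z)\,\omega(dz)=\infty ,
\]
a contradiction. \qed

\emph{Proof of Corollary~\ref{cor:sphere}.} The triple is balanced, so Proposition~\ref{prop:regular}(a) gives the assertion about Algorithm~1.

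For the pairwise plans, take the polar decomposition $A_bA_a=T_{ab}Y_{ab}$, with $T_{ab}\in SO(3)$ and $Y_{ab}\succ0$. Then $T_{ba}=T_{ab}^{-1}$ and $\langle A_az,A_bT_{ab}z'\rangle=z^TY_{ab}z'$. So the pair $(F_a,F_b\circ T_{ab})$ is regular, with $D=(z-z')^TY_{ab}(z-z')$. The holonomy group is generated by the rotation $\Theta=T_{31}T_{23}T_{12}$.

The trace of $\Theta$ is real analytic on the convex set of admissible triples, and equals $3$ when all $A_a=I$. To see that it is not constant, take $A_a=I+tX_a$ with symmetric $X_a$ summing to zero. Then $T_{ab}=I+\frac{t^2}2[X_b,X_a]+O(t^3)$, and hence
\[
\Theta=I+\tfrac32t^2\,[X_2,X_1]+O(t^3).
\]
If $X_1$ and $X_2$ do not commute, then $\Theta\neq I$ and $\operatorname{tr}\Theta<3$ for small $t\ne0$.

Each level set of the trace therefore has measure zero. So for almost every triple, the angle of $\Theta$ is an irrational multiple of $\pi$. The invariant functions are then exactly the functions of the latitude about the axis of $\Theta$. Those in $H^1$ form an infinite-dimensional space, so Theorem~\ref{thm:holonomy}(a) applies for every $q$. \qed

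\end{appendices}
\end{document}
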